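# A Short Proof of Consistency of the Bernstein Estimator for Unbounded Copula Densities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the consistency results of Bouezmarni, El Gouch and Taamouti for the Bernstein copula density estimator. For i.i.d. data and a bandwidth with $k\to\infty$ and $n/(k^2\log n)\to\infty$, the estimator lies asymptotically between the infimum and the supremum of the density over a shrinking window. The only probability inequality needed is a binomial tail bound, proved in two lines. If the density is continuous in the interior, uniform strong consistency on interior compact sets follows. If it tends to infinity at a corner, so does the estimator. Under both assumptions, the relative error vanishes when the corner is approached slowly enough. We show that a restriction of this kind is necessary.

**Key words:** Unbounded copula density; Bernstein polynomial; ranks; uniform strong consistency; relative convergence.

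## 1 Introduction

A copula density describes the dependence between random variables once their margins have been made uniform. In many familiar models, such as the Clayton, Gumbel and Gaussian families, it is unbounded near a corner of the unit square. A consistency theory for a nonparametric estimator should therefore allow unbounded densities. For the Bernstein estimator, we obtain such a theory by counting points in small squares.

Bernstein density estimation goes back to Vitale (1975). Uniform consistency was studied by Tenbusch (1994) and Babu et al. (2002), and Bouezmarni and Rolin (2007) treated unbounded univariate densities. Sancetta and Satchell (2004) introduced the estimator for copulas, and Bouezmarni et al. (2010) extended its theory to dependent data. Janssen et al. (2014) proved asymptotic normality with unknown margins.

The closest work is Bouezmarni, El Gouch and Taamouti (2011), hereafter BGT, whose Propositions 1 and 2 are the results reproved here. They split the error into a bias and a random part. They bound the bias with a lemma of Bouezmarni and Rolin (2007). They bound the random part by $4k^2$ times the uniform error of the empirical copula, and then invoke the multivariate inequality of Kiefer (1961). The decomposition is repeated at the corner. Their expectation formula and Kiefer's inequality both concern independent observations from the copula, so the passage to ranks requires a further argument. The recent treatment of conditional distributions by Schärer and Trutschnig (2026) also goes through the uniform error of the empirical copula, using the iterated logarithm bound of Janssen et al. (2012).

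Our proof uses neither the uniform error of the empirical copula nor the expectation of the estimator. The estimator is an average of histogram heights, and each height is trapped between two scaled binomial counts. This gives one two-sided bound, valid on the whole closed square for any copula density, from which both propositions follow in a few lines. Kiefer's theorem is not needed, the ranks are accounted for, and weak and strong consistency need no separate arguments. The bandwidth condition is also weaker: for $k\asymp n^a$ it allows $0<a<1/2$, where BGT require $0<a<1/4$. Their relative convergence statement does not say how the limits in $n$ and in the evaluation point are linked. We prove it as an iterated limit and as a joint limit with a sufficiently slow approach to the corner. The unrestricted joint limit is false.

The individual devices are known. Separating near and distant binomial weights is the idea of Bernstein (1912), also used by BGT. The tail bound is the usual exponential moment estimate (Chernoff, 1952), and applying it cell by cell is standard for histograms. Enclosing a set defined through ranks between two deterministic sets is familiar in extreme value theory; see Einmahl et al. (2001) and Clémençon et al. (2021). Our contribution is the short proof obtained by combining them.

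Section 2 defines the estimator, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Bernstein copula estimator

Let $X_i=(X_{i1},X_{i2})$, $i\ge1$, be i.i.d. with continuous marginal distribution functions $F_1,F_2$ and copula density $c$. We set $c=0$ outside $(0,1)^2$, and take limits of $c$ from within this square. Let $F_{n1},F_{n2}$ be the empirical marginal distribution functions of the first $n$ observations, and put

$$U_i=(F_1(X_{i1}),F_2(X_{i2})),\qquad S_i=(F_{n1}(X_{i1}),F_{n2}(X_{i2})).$$

The $U_i$ are i.i.d. with density $c$. Almost surely, $nS_{ij}$ is the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$.

For a nonrandom integer $k=k_n$ and $v\in\{0,\dots,k-1\}^2$, define the cells and their heights by

$$B_v=\Big(\frac{v_1}{k},\frac{v_1+1}{k}\Big]\times\Big(\frac{v_2}{k},\frac{v_2+1}{k}\Big],\qquad h_v=\frac{k^2}{n}\,\#\{i\le n:S_i\in B_v\}.$$

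Write $p_j(u)=\binom{k-1}{j}u^j(1-u)^{k-1-j}$. The Bernstein estimator at $z=(u,w)\in[0,1]^2$ is

$$\hat c(z)=\sum_v h_v\,p_{v_1}(u)\,p_{v_2}(w).\tag{1}$$

The weights $p_{v_1}(u)p_{v_2}(w)$ sum to one, and $0\le h_v\le k^2$. Distances in the plane are measured in the maximum norm $\|\cdot\|$.

## 3 Main results

Our bandwidth condition is

$$k\to\infty\qquad\text{and}\qquad \frac{n}{k^2\log n}\to\infty.\tag{2}$$

Besides $k\to\infty$, BGT assume $nk^{-4}\to\infty$ for convergence in probability and $nk^{-4}/\log n\to\infty$ for almost sure convergence. Either assumption gives $k^2\le\sqrt n$ eventually, and hence (2).

We use the following tail bound. If $Z$ is binomial with mean $\mu$, then

$$P(|Z-\mu|\ge\lambda\mu+x)\le2e^{-\lambda x},\qquad 0<\lambda\le1,\quad x>0.\tag{3}$$

Indeed, $\mathbb E e^{s(Z-\mu)}\le e^{\mu(e^s-1-s)}\le e^{\mu s^2}$ for $|s|\le1$, and Markov's inequality with $s=\pm\lambda$ gives (3).

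In particular, let $Z\sim\mathrm{Bin}(m-1,p)$ and $3/m\le t\le1$. For $0\le a\le1$ we have $|Z+a-mp|\le|Z-\mu|+1$. Thus (3) with $\lambda=t/3$ and $x=mt/3$ gives

$$P\Big(\Big[\frac Zm,\frac{Z+1}m\Big]\not\subset(p-t,p+t)\Big)\le2e^{-mt^2/9}.\tag{4}$$

Put $\delta_n=7\sqrt{(\log k)/k}$. Let $\underline c_n(z)$ and $\overline c_n(z)$ be the infimum and the supremum of $c$ over the points of $(0,1)^2$ within distance $\delta_n$ of $z$. The supremum may be infinite.

**Lemma 1.** *Let $c$ be any copula density and assume (2). With probability one, for every $\varepsilon\in(0,1)$ and all sufficiently large $n$,*

$$(1-\varepsilon)\,\underline c_n(z)-\varepsilon\;\le\;\hat c(z)\;\le\;(1+\varepsilon)\,\overline c_n(z)+\varepsilon\qquad\text{for all }z\in[0,1]^2.\tag{5}$$

**Proof of Lemma 1** Fix $\eta\in(0,1/2)$ and let $n$ be large.

*Ranks.* Given $U_{ij}$, the variable $nS_{ij}-1$ is $\mathrm{Bin}(n-1,U_{ij})$. By (4) with $m=n$ and $t=\eta/k$, we have $\max_{i\le n}\|S_i-U_i\|<\eta/k$, except with probability at most $4n\exp(-\eta^2n/(9k^2))$.

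*Heights.* Let $B_v^\pm$ be the open squares concentric with $B_v$ with side $(1\pm2\eta)/k$. When the rank bound holds,

$$U_i\in B_v^-\ \Longrightarrow\ S_i\in B_v\ \Longrightarrow\ U_i\in B_v^+.$$

The number of $U_1,\dots,U_n$ in $B_v^\pm$ is binomial with mean $n\int_{B_v^\pm}c$. Apply (3) to these $2k^2$ counts with $\lambda=\eta$ and $x=\eta n/k^2$. Outside a further event of probability at most $4k^2\exp(-\eta^2n/k^2)$, we obtain

$$(1-\eta)\,k^2\!\int_{B_v^-}c\;-\eta\;\le\;h_v\;\le\;(1+\eta)\,k^2\!\int_{B_v^+}c\;+\eta\qquad\text{for all }v.\tag{6}$$

By (2), both exceptional probabilities are summable in $n$. By the Borel–Cantelli lemma, (6) holds almost surely for all large $n$.

*Weights.* Let $z\in[0,1]^2$, and apply (4) in each coordinate with $m=k$ and $t=6\sqrt{(\log k)/k}$. The cells that do not lie entirely within distance $t$ of $z$ have total weight at most $4k^{-4}$ in (1), and their heights are in $[0,k^2]$. For every other cell, $B_v^+$ lies within distance $t+1/k\le\delta_n$ of $z$. Since $B_v^-\subset(0,1)^2$, averaging (6) over these cells gives

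$$(1-4k^{-4})(1-2\eta)^3\,\underline c_n(z)-\eta\;\le\;\hat c(z)\;\le\;(1+2\eta)^3\,\overline c_n(z)+\eta+4k^{-2}.$$

This step is deterministic, so the bound holds for all $z$ simultaneously. Letting $\eta$ run through $1/3,1/4,\dots$ proves the lemma. ■

The first consequence contains both parts of Proposition 1 of BGT.

**Proposition 1.** *Let the copula density $c$ be continuous on $(0,1)^2$ and assume (2). With probability one, for every compact $I\subset(0,1)^2$,*

$$\sup_{z\in I}|\hat c(z)-c(z)|\to0\qquad\text{as }n\to\infty.$$

**Proof of Proposition 1** The density is bounded and uniformly continuous on a compact neighbourhood of $I$ in $(0,1)^2$. Since $\delta_n\to0$, both $\underline c_n$ and $\overline c_n$ converge to $c$ uniformly on $I$. Now apply (5). ■

We turn to the corner. As in the proof of Proposition 2 of BGT, unboundedness at $(0,0)$ means that $c$ tends to infinity there. Their proof of relative convergence also uses continuity on $(0,1)^2$, which we state as a hypothesis in part (iii).

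**Proposition 2.** *Let $c$ be a copula density with $c(z)\to\infty$ as $z\to(0,0)$, and assume (2). The following hold with probability one.*

**(i)** *For every sequence $z_n\to(0,0)$ in $[0,1]^2$, we have $\hat c(z_n)\to\infty$. In particular, $\hat c(0,0)\to\infty$.*

**(ii)** *For every sequence $z_n\to(0,0)$ in $(0,1)^2$ such that $\overline c_n(z_n)/\underline c_n(z_n)\to1$,*

$$\frac{|\hat c(z_n)-c(z_n)|}{c(z_n)}\to0.\tag{7}$$

**(iii)** *Suppose also that $c$ is continuous on $(0,1)^2$. Then*

$$\lim_{z\to(0,0)}\ \lim_{n\to\infty}\frac{|\hat c(z)-c(z)|}{c(z)}=0,$$

*where $z$ ranges over $(0,1)^2$. Moreover, there are nonrandom numbers $t_n\to0$, depending on $c$ and $(k_n)$, such that (7) holds whenever $z_n=(u_n,w_n)\to(0,0)$ and $\min(u_n,w_n)>t_n$ for all large $n$.*

**Proof of Proposition 2** If $z_n\to(0,0)$, the windows around $z_n$ shrink to the corner, so $\underline c_n(z_n)\to\infty$. The lower bound in (5) gives (i). For (ii), divide (5) by $c(z_n)$, which lies between $\underline c_n(z_n)$ and $\overline c_n(z_n)$.

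In (iii), the inner limit is zero at every $z$ near the corner, by Proposition 1. Let $t_n$ be the infimum of those $t\in(0,1/2]$ for which $\overline c_n-\underline c_n\le1$ on $[t,1/2]^2$, with $t_n=1/2$ if there is none. By uniform continuity, each fixed $t$ qualifies for large $n$, so $t_n\to0$. Along the sequences in (iii), eventually $\overline c_n(z_n)-\underline c_n(z_n)\le1$, while $\underline c_n(z_n)\to\infty$. Hence (ii) applies. ■

The proofs are now complete. The remarks below concern the scope of the statements.

**Remark 1 (the restrictions are necessary).** Three stronger readings of Proposition 2 of BGT are false.

*(a) The approach to the corner cannot be arbitrary.* For any $c$ as in Proposition 2, choose $z_n\to(0,0)$ with $c(z_n)\ge2k_n^2$. Since $\hat c\le k_n^2$, the relative error at $z_n$ is at least $1/2$.

*(b) No rate of approach works for all continuous densities.* Fix $(k_n)$ and any sequence $z_n\to(0,0)$ in $(0,1)^2$. Start from a continuous copula density $c_0$ tending to infinity at the corner. One example is $1+\sum_{l\ge1}f_l(u)f_l(w)$, where $f_l:[0,1]\to[-2^{-l},1]$ is continuous, has integral zero, equals $1$ near $0$, and vanishes beyond $2^{-l}$.

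Choose disjoint closed squares $J_l\times\tilde J_l\subset(0,1)^2$, centred at the points of a subsequence $z_{n_l}$ and shrinking to the corner, on which $c_0\ge1$. Put $L_l=2k_{n_l}$. Take continuous functions $g_l,\tilde g_l$ supported in $J_l,\tilde J_l$, with integral zero, with values in $[-1/L_l,L_l]$, and equal to $L_l$ at the midpoints. Set

$$c(u,w)=c_0(u,w)+\sum_l g_l(u)\tilde g_l(w).$$

The sum is locally finite in $(0,1)^2$, is at least $-1$, and has zero margins. So $c$ is again a continuous copula density tending to infinity at the corner. But $c(z_{n_l})\ge4k_{n_l}^2$, so (7) fails.

*(c) In part (i), $\limsup c=\infty$ is not enough.* Repeat the construction with $c_0=1$ and with squares that avoid the diagonal. Then $c$ is unbounded in every neighbourhood of the corner. Since $J_l\cap\tilde J_l=\emptyset$, at least one of $\int_0^s g_l$ and $\int_0^s\tilde g_l$ vanishes for each $s\in[0,1]$. Thus $\int_{[0,s]^2}c=s^2$, and (6) shows that $\hat c(0,0)=h_{(0,0)}$ stays bounded almost surely.

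**Remark 2 (an explicit rate).** The Clayton density with parameter $\theta>0$ is

$$c(u,w)=(1+\theta)(uw)^{-1-\theta}(u^{-\theta}+w^{-\theta}-1)^{-2-1/\theta}.$$

It tends to zero at the axes away from the corner, so Proposition 2 does not cover it. However, (5) and (6) still apply under (2). The derivatives of $\log c$ with respect to $\log u$ and $\log w$ are at most $1+\theta$ in absolute value, and $c(u,u)\asymp1/u$. Hence $c\to\infty$ at the corner within each sector $a\le w/u\le1/a$, where $0<a<1$. Taking $\eta=1/4$ in (6) gives $\hat c(0,0)\to\infty$ almost surely. From (5) we get (7) almost surely along every sequence in such a sector with $u_n\to0$ and $u_n\sqrt{k/\log k}\to\infty$.

**Remark 3 (higher dimensions).** The lemma and both propositions extend to dimension $d\ge2$ under $k\to\infty$ and $n/(k^d\log n)\to\infty$. Replace $k^2$ by $k^d$ in the definition of $h_v$ and in the second step of the proof of Lemma 1. In the third step, take $t=3\sqrt{(d+2)(\log k)/k}$ and $\delta_n=t+1/k$. The distant cells then contribute at most $2dk^{-2}$, and the factors $(1\pm2\eta)^3$ become $(1\pm2\eta)^{d+1}$.

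## 4 Conclusion

One binomial inequality, applied to the ranks, the cell counts and the Bernstein weights, places the estimator asymptotically between the local extremes of the copula density. For i.i.d. data, this gives the results of BGT under the weaker bandwidth condition (2). Interior consistency holds for continuous densities, and the estimator diverges at a corner where the density tends to infinity. Under both assumptions, relative convergence holds for a sufficiently slow approach to the corner, at a rate that necessarily depends on the density.
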